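# A Short Proof of the Value Approximation Bound for Memory-Augmented Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Xiao, Mei, and Müller (2018): a softmax average of value estimates stored in a memory is more accurate than the plain Monte Carlo estimate with high probability. The key idea is to measure each memory entry against the error to be beaten. The inequality $ye^y\ge -1/e$ then replaces the whole analysis by entropy regularized optimization. The same proof lowers the term $\log M$ in the theorem to the best possible constant. We also show that a positivity condition left implicit in the original statement cannot be dropped.

## 1 Introduction

Monte Carlo Tree Search (MCTS) evaluates a state by averaging the outcomes of simulations (Coulom 2006; Kocsis and Szepesvári 2006). This average is unreliable when simulations are few. Memory-Augmented MCTS (Xiao, Mei, and Müller 2018) therefore combines the estimates of $M$ similar states. Its main guarantee, Theorem 2 of that paper, says that softmax weights give an improvement once the *total* number of simulations at those states is large enough.

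The original proof bounds the error by a weighted sum and quotes the solution of an entropy regularized optimization problem to rewrite that sum. It then bounds the entropy, reduces a log-sum-exp to a single term, and multiplies tail probabilities.

We keep the first and last steps and replace everything between them by one observation. If the memory fails to improve the estimate, then $M$ numbers of the form $ye^y$ have a nonpositive sum. None of them is below $-1/e$, so none is above $(M-1)/e$. The argument needs no entropy, log-sum-exp function or Jensen inequality, and it quotes no lemma.

Section 2 fixes the setting. Section 3 contains the complete proof. Section 4, on which the proof does not depend, examines the hypotheses. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

### The Setting

We use the notation of Xiao, Mei, and Müller (2018). A state $s$ has a true value $V^*(s)$ and an estimate $\hat V(s)$, the mean outcome of $N_s$ simulations. Its estimation error is $\delta_s=|\hat V(s)-V^*(s)|$.

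Fix a state $x$ and memory entries $1,\dots,M$, with total simulation count $n=\sum_{i=1}^M N_i$. Put $\varepsilon_{i,x}=|V^*(i)-V^*(x)|$ and $c_i=\delta_i+\varepsilon_{i,x}$. For a temperature $\tau>0$, the memory-based estimate is

$$
\hat V_{\mathcal M}(x)=\sum_{i=1}^M w_i\hat V(i),
\qquad
w_i=\frac{e^{-c_i/\tau}}{\sum_{j=1}^M e^{-c_j/\tau}}. \tag{1}
$$

### The Assumptions

The original analysis uses two assumptions, and so does ours.

**(A1)** $\varepsilon_{i,x}\le\varepsilon$ for every $i$.

**(A2)** The errors $\delta_1,\dots,\delta_M$ are independent, and $\Pr(\delta_i\ge t)\le \exp(-N_it^2/(2\sigma^2))$ for all $t>0$.

Independence enters the original proof where it factors a probability into a product. The tail condition is expressed there by calling $\delta_i$ a $\sigma^2/N_i$-subgaussian variable. If this is taken to mean $\mathbb E e^{\lambda\delta_i}\le e^{\lambda^2\sigma^2/(2N_i)}$, then Markov's inequality with $\lambda=N_it/\sigma^2$ gives the tail condition, so (A2) asks for nothing more.

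Independent Gaussian outcomes with mean $V^*(i)$ and variance $\sigma^2$ satisfy (A2). Indeed, the standard normal density $\varphi$ obeys $2\int_0^\infty\varphi(u+v)\,dv\le e^{-u^2/2}$ for $u\ge0$.

As in the original theorem, whose condition on $n$ involves $\delta_x$, we treat $\delta_x$ as a given number. If it is regarded as random, all probabilities, including those in (A2), are conditional on it. We write $\alpha_x=\delta_x-\varepsilon$ and fix $\beta\in(0,1)$.

## 3 Value Approximation with Memory

### A Direct Probability Bound

Let $\kappa\ge0$ be any number with

$$
\kappa e^{\kappa}\ge (M-1)/e. \tag{2}
$$

The choice $\kappa=\log M$ is allowed: both sides vanish when $M=1$, and $\log M>1/e$ when $M\ge2$. With this choice, the following is Theorem 2 of Xiao, Mei, and Müller (2018), with its implicit condition $\alpha_x>\tau\log M$ written out (see Section 4).

**Theorem 1.** *Assume (A1), (A2) and $\alpha_x>\tau\kappa$. Then $|\hat V_{\mathcal M}(x)-V^*(x)|<\delta_x$ with probability at least $1-\beta$ whenever*

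$$
n\ge\frac{2\sigma^2}{(\alpha_x-\tau\kappa)^2}\log(1/\beta). \tag{3}
$$

*Proof.* Put $y_i=(\delta_x-c_i)/\tau$, so that $w_i$ is proportional to $e^{y_i}$. Suppose that $|\hat V_{\mathcal M}(x)-V^*(x)|\ge\delta_x$. The triangle inequality gives $\sum_i w_ic_i\ge\delta_x$, that is,

$$
\sum_{i=1}^M y_ie^{y_i}\le0 .
$$

Every term is at least $-1/e$, the minimum of $ye^y$, so every term is at most $(M-1)/e\le\kappa e^\kappa$. Since $ye^y$ increases on $[0,\infty)$, we get $y_i\le\kappa$, and hence $\delta_i\ge\alpha_x-\tau\kappa$ by (A1), for all $i$. By (A2) and (3), this has probability at most

$$
\prod_{i=1}^M\exp\Big(-\frac{N_i(\alpha_x-\tau\kappa)^2}{2\sigma^2}\Big)
=\exp\Big(-\frac{n(\alpha_x-\tau\kappa)^2}{2\sigma^2}\Big)\le\beta. \qquad\square
$$

### Improved Probability Bound from the Same Proof

The smallest $\kappa$ allowed by (2) is

$$
\kappa_M=W\big((M-1)/e\big),
$$

where the Lambert function $W$ is the inverse of $ye^y$ on $[0,\infty)$. For every $M\ge2$ we have $\kappa_M<\log M$. The original experiments use $M=20,50,100$. There $\kappa_M\approx1.52,\ 2.13,\ 2.63$, while $\log M\approx3.00,\ 3.91,\ 4.61$.

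Taking $\kappa=\kappa_M$ thus weakens the condition on $n$ wherever the earlier proof applies. It also gives a guarantee for $\tau\kappa_M<\alpha_x\le\tau\log M$, where the earlier proof gives none.

## 4 Limits of the Bound

### The Positivity Condition

The printed statement of the original theorem asks only for $\alpha_x>0$. Its proof applies a tail bound at $t=\alpha_x-\tau\log M$, and so needs this number to be positive. The next result shows that the statement with only $\alpha_x>0$ is false. It also shows that $\kappa_M$ cannot be lowered in Theorem 1.

**Theorem 2.** *Let $M\ge2$, $\sigma,\tau>0$, $\varepsilon\ge0$ and $0<\alpha_x<\tau\kappa_M$. There is a constant $p>0$ and a family of instances satisfying (A1) and (A2), with arbitrarily large $n$, in which*

$$
\Pr\big(|\hat V_{\mathcal M}(x)-V^*(x)|>\delta_x\big)\ge p .
$$

*Proof.* Take $V^*(x)=0$ and $V^*(i)=\varepsilon$ for all $i$. Let the outcomes at the memory entries be independent Gaussians with mean $\varepsilon$ and variance $\sigma^2$. Set $N_2=\dots=N_M=1$ and let $N_1$ be arbitrary. With $Z_i=\hat V(i)-\varepsilon$, we have $\hat V_{\mathcal M}(x)=\varepsilon+g(Z)$, where

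$$
g(z)=\frac{\sum_i z_ie^{-|z_i|/\tau}}{\sum_i e^{-|z_i|/\tau}} .
$$

Let $z^*_1=0$ and $z^*_i=\tau(\kappa_M+1)$ for $i\ge2$. Since $(M-1)e^{-\kappa_M-1}=\kappa_M$,

$$
g(z^*)=\frac{\tau(\kappa_M+1)\kappa_M}{1+\kappa_M}=\tau\kappa_M>\alpha_x .
$$

By continuity, $g>\alpha_x$ on a box centered at $z^*$. When $Z$ lies in this box, the error exceeds $\varepsilon+\alpha_x=\delta_x$. For $N_1=1$, the box has some probability $p>0$. Increasing $N_1$ only reduces the variance of the centered Gaussian $Z_1$, so the probability stays at least $p$. $\square$

For $\beta<p$, no lower bound on $n$ can therefore give the conclusion of Theorem 1 in this range.

### Signed Sampling Errors

Assumption (A2), like the original assumption, concerns absolute errors. One might instead assume only that the independent signed errors $\hat V(i)-V^*(i)$ are $\sigma^2/N_i$-subgaussian. Each tail bound in (A2) then gains a factor 2, and the same proof gives Theorem 1 with $\log(2^M/\beta)$ in place of $\log(1/\beta)$.

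Some change is unavoidable under that assumption. Take $M=N_1=1$, $\varepsilon=0$ and $\delta_x=\sigma/2$, with the outcome equally likely to be $V^*(x)+\sigma$ or $V^*(x)-\sigma$. Condition (3) holds with $\kappa=0$ and $\beta=e^{-1/8}$, yet the error always equals $\sigma>\delta_x$.

## 5 Related Work

The closest work is Xiao, Mei, and Müller (2018), which contains the only earlier proof of the theorem that we know. The estimator, the opening triangle inequality and the closing product of tail bounds are theirs.

The middle of their proof amounts to the standard inequality $\sum_iw_ic_i\le\min_ic_i+\tau\log M$, which is also used for the Boltzmann operator in reinforcement learning (Pan et al. 2019). That route can be shortened by averaging $c_i-c_j\le-\tau\log w_i$ over $i$ with weights $w_i$. Even then it needs the maximum entropy inequality in $M$ variables, and it stops at $\log M$. Our proof needs only the minimum of a function of one variable, and it reaches the optimal constant.

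Bounding a softmax sum term by term is also known. O'Donoghue et al. (2017) use $ue^{-u}\le1/e$ to bound the gap between a softmax average and the maximum, and Song, Parr, and Carin (2019) give a related estimate. Those bounds compare each term with the best one and grow linearly in $M$, so they do not yield the theorem. Comparing each term with the target $\delta_x$ avoids this loss.

Subtracting a target value from a ratio and clearing the denominator is the classical device of fractional programming (Dinkelbach 1967). The constant $\kappa_M$ is known as well. It is the optimal revenue from $M-1$ identical products in a normalized multinomial logit pricing problem (Li and Huh 2011); see also the fixed point formulation of Erginbas, Courtade, and Ramchandran (2025). Our contribution is to use these elementary ideas to shorten and sharpen the analysis of the memory-based estimate.

## 6 Conclusion and Future Work

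The main guarantee for Memory-Augmented MCTS follows in a few lines from $ye^y\ge-1/e$, and the same lines give the optimal threshold $\tau\kappa_M$. Like the original theorem, our result concerns independent errors and the ideal weights (1), which depend on the unknown $c_i$. Two extensions remain for future work. One is to treat the computable weights used in practice. The other is to allow the dependence that arises when memory entries share simulations in a search tree.

## References

Coulom, R. 2006. Efficient selectivity and backup operators in Monte-Carlo tree search. In *Computers and Games*, 72–83.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* 13(7):492–498.

Erginbas, Y. E.; Courtade, T. A.; and Ramchandran, K. 2025. Online assortment and price optimization under contextual choice models. arXiv:2503.11819.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *European Conference on Machine Learning*, 282–293.

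Li, H., and Huh, W. T. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13(4):549–563.

O'Donoghue, B.; Munos, R.; Kavukcuoglu, K.; and Mnih, V. 2017. Combining policy gradient and Q-learning. In *International Conference on Learning Representations*.

Pan, L.; Cai, Q.; Meng, Q.; Chen, W.; Huang, L.; and Liu, T.-Y. 2019. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926.

Song, Z.; Parr, R. E.; and Carin, L. 2019. Revisiting the softmax Bellman operator: New benefits and new perspective. In *International Conference on Machine Learning*. arXiv:1812.00456.

Xiao, C.; Mei, J.; and Müller, M. 2018. Memory-augmented Monte Carlo tree search. In *Thirty-Second AAAI Conference on Artificial Intelligence*. doi:10.1609/aaai.v32i1.11531.
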